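# Exact Rank-Based Tests for Counts with Excessive Zeros and Unequal Depths, and When Rarefying Is Inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbiome counts contain many zeros, and the chance of a zero depends on the sequencing depth. When depth differs between groups, rank tests are commonly made valid by rarefying, that is, by subsampling to a common depth. Whether this loss of reads is necessary has long been disputed. We study the question for Poisson counts with arbitrary latent abundance distributions, including two-part distributions.

When depth is unrelated to abundance within groups, we construct a re-ranking of the rarefied counts of a taxon that ignores the group labels and leaves the null distribution exactly unchanged. At every sample size, it gives every monotone one-sided test at least as much power against every likelihood ratio ordered alternative, and strictly more under explicit conditions. In this sense rarefying is inadmissible. When depth may depend on abundance in an arbitrary, sample-specific way, rarefying is instead the only exact ranking that orders the samples at the minimum permitted depth by their counts.

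In the first setting, for two groups with depths bounded away from zero and infinity, we also construct one exact test for fold changes. For every abundance distribution with finite positive mean, its Pitman efficiency relative to the parametric bound is 1 if depth is independent of group. It is at least 1/2 for balanced groups with stochastically ordered depths. The efficiency of rarefying can be arbitrarily small even at its best threshold.

**Keywords:** Admissibility; Asymptotic relative efficiency; Differential abundance analysis; Rarefying; Sequential ranks; Two-part model.

## 1. Introduction

Sequencing studies of the microbiome record the number of reads assigned to each taxon in each sample. A basic task is to find the taxa whose abundance distributions differ between groups. Most counts of a rare taxon are zero, either because the taxon is absent or because too few reads were taken. Since the number of reads, called the depth, varies widely, zeros from different samples do not carry the same information.

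Rank tests avoid a parametric model for such data. Lachenbruch (1976) treated the zeros through a two-part model, and Hallstrom (2010) removed shared zeros before applying the Wilcoxon test. Wang, Chen and Li (2021) extended this truncation to unequal sample sizes and several groups, and found large efficiency gains. They noted that both parts of the model can depend on depth, and simulated a depth reduction common to all groups. If the groups differ in depth, however, equal abundance distributions no longer give identically distributed observations. The null distributions of these tests then no longer apply.

The usual nonparametric remedy is to rarefy. McMurdie and Holmes (2014) called this inadmissible and recommended parametric count models. Weiss et al. (2017) and Schloss (2024) defended subsampling on empirical grounds. Hong et al. (2022) and Brill, Amir and Heller (2022) emphasized that rarefying makes permutation tests valid without an abundance model, and treated the lost power as the price of this guarantee. Multi-bin rarefying recovers some power by stratifying on depth (Li et al., 2024; Li, 2026). The mixture-based permutation tests of Miao et al. (2021) keep all reads, but their finite-sample guarantee assumes the same set of depths for every subject. To our knowledge, no normalization has been shown to keep the exact guarantee of rarefying while improving its power uniformly in finite samples.

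In this paper, we construct such a normalization for depths that may be confounded with group but are unrelated to abundance within groups. Each sample is ranked among the deeper samples, after subsampling them to its own depth, and is inserted into a growing list at that rank. The final list is exactly uniform under the null hypothesis (Theorem 1). Reassigning the rarefied counts according to this list never lowers the power of a monotone test against a likelihood ratio ordered alternative, and raises it under explicit conditions (Theorem 2). The assumption on depth cannot be dropped (Theorem 3), and the likelihood ratio order cannot be replaced by the stochastic order (Proposition 1). We then compare the new tests with asymptotic power bounds for two groups (Theorems 4 and 5).

Several ingredients are classical. Independence of sequential ranks is in Barndorff-Nielsen (1963), and we use the backward argument familiar from conformal prediction (Vovk, Gammerman and Shafer, 2005). Ranks within sets of comparable observations were used for truncated data by Bhattacharya, Chernoff and Yang (1983) and Efron and Petrosian (1992). Jennrich (1984) gave exact tests under unequal censoring. Our interchange argument follows Savage (1956), the weights in Section 4 are those of Mason (1981), and estimating rank scores goes back to Hájek (1962).

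## 2. An insertion ranking for data with excessive zeros and unequal depths

### 2.1. The insertion ranks

Consider one taxon in $n$ independent samples. Sample $i$ has group label $g_i\in\{0,\dots,K-1\}$, known depth $d_i$, latent abundance $\lambda_i$ and count $X_i$, where

$$
X_i\mid\lambda_i\sim \mathrm{Poisson}(d_i\lambda_i),\qquad \lambda_i\sim F_{g_i},\qquad F_k=(1-\theta_k)\delta_0+\theta_kP_k. \tag{1}
$$

Here $\theta_k\in[0,1]$, and $P_k$ is any distribution on $(0,\infty)$. The labels and depths are fixed and may be related in any way. The null hypothesis is $H_0:F_0=\dots=F_{K-1}$.

Let $m>0$ be the rarefying depth. Index the retained samples so that $d_1\ge\dots\ge d_n\ge m$, breaking ties without reference to counts or labels. Place the $X_i$ reads of sample $i$ independently and uniformly on $[0,d_i]$, and let $N_i(t)$ count those in $[0,t]$. Given $\lambda_i$, this is a Poisson process of rate $\lambda_i$. To break ties, put $Z_i(t)=N_i(t)+\xi_i$, with independent uniform marks $\xi_i\in(0,1)$.

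The rarefied counts are $Y_i=N_i(m)$. Write $Y_{(\cdot)}$ for their ordered values and $Q_i^0$ for the rank of $Z_i(m)$, with rank 1 the smallest. Define

$$
R_i=\#\{j\le i:\ Z_j(d_i)\le Z_i(d_i)\}.
$$

Starting from an empty list, insert samples $1,\dots,n$ in turn, putting sample $i$ at position $R_i$ from the bottom. The **insertion rank** $Q_i$ is its final position. The **re-ranked counts** are

$$
Y_i^*=Y_{(Q_i)}.
$$

With equal depths, $Q$ is the ordinary ranking with ties broken at random.

For example, let $n=3$, $N_1(d_2)=0$ and $X_2=4$, and suppose all three counts are zero at depth $d_3=m$. Rarefying leaves a three-way tie. Insertion puts sample 2 above sample 1 and gives sample 3 a random position.

**Theorem 1.** *Under model (1) and $H_0$, for every $n$ and every choice of depths, the $R_i$ are independent and uniform on $\{1,\dots,i\}$. They are also independent of $Y_{(\cdot)}$. Consequently, $Q$ is a uniform permutation and*

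$$
(Y_1^*,\dots,Y_n^*)\overset{d}{=}(Y_1,\dots,Y_n).
$$

Thus the Wilcoxon and Kruskal–Wallis statistics computed from $Q$ have their classical exact null distributions. Any test applied to $Y^*$ has exactly the Type I error that it has on $Y$.

### 2.2. Power comparison with rarefying

Read the group labels along a ranking from bottom to top, and call the result its *word*. Let $W$ and $W^0$ be the words of $Q$ and $Q^0$. For two rearrangements of the same labels, write $w\preceq w'$ if

$$
\#\{j\ge r:w_j\ge k\}\le \#\{j\ge r:w'_j\ge k\}\qquad\text{for all }r,k.
$$

A test $\phi(w;y)\in[0,1]$ may depend on the word $w$ and the ordered counts $y$. We call it **monotone** if it is nondecreasing in $w$ for each $y$.

By summation by parts, the upper-tail permutation test based on $\sum_r c(w_r)b(r;y)$ is monotone whenever $c$ and $b(\cdot;y)$ are nondecreasing. This covers the Wilcoxon test with midranks, Fisher's exact test for presence, linear trend tests, and differences in means of any increasing transform of the counts.

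The truncated Wilcoxon test is also monotone. For two groups of sizes $n_0,n_1$ with non-zero proportions $p_0,p_1$, put

$$
T=\sum_{g_i=0,\ Y_i>0}\ \sum_{g_j=1,\ Y_j>0}\operatorname{sign}(Y_j-Y_i)+n_0n_1\max(p_0,p_1)(p_1-p_0). \tag{2}
$$

This is twice the statistic $s$ of Wang, Chen and Li (2021), without its rounding and lower-order centering.

**Lemma 1.** *The upper-tail permutation test based on $T$ is monotone.*

The distributions are **likelihood ratio ordered** if they have densities $f_k$ with respect to a common measure such that

$$
f_k(\lambda)f_l(\lambda')\ge f_k(\lambda')f_l(\lambda)\qquad(k<l,\ \lambda<\lambda'). \tag{3}
$$

For cases and controls, this says that the odds of disease do not decrease with abundance, counting absence as the lowest abundance. It holds for fold increases of gamma or log-normal abundances, and for two-part models with a common non-zero part and increasing $\theta_k$. It generally fails if the non-zero part shifts while a positive mass at zero stays fixed.

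**Theorem 2.** *Under (1) and (3), for every $n$, every choice of depths and labels, and every monotone test,*

$$
\mathrm E\,\phi(W;Y_{(\cdot)})\ \ge\ \mathrm E\,\phi(W^0;Y_{(\cdot)}). \tag{4}
$$

*For $K=2$, the inequality is strict if the following three conditions hold:*

1. *Each group contains a sample deeper than $m$.*
2. *$\theta_0,\theta_1>0$ and $P_0\ne P_1$.*
3. *$\phi(\cdot;y)$ is nonconstant for some $y$.*

Theorems 1 and 2 give a precise meaning to the inadmissibility of rarefying. One procedure, which uses neither the labels nor an abundance model, keeps every null rejection probability and dominates rarefying for all these tests and alternatives at once. Applying (4) to one minus a lower-tail test also shows that rejections in the wrong direction cannot become more frequent.

## 3. Two settings that favor rarefying

### 3.1. Informative depths

Depth can depend on abundance, for instance through the amount of DNA extracted, and the dependence can vary between batches. Rarefying remains exact in this setting as long as all depths are at least $m$.

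A *ranking rule* assigns a possibly random ranking to every count vector $x$ and depth vector $d\in[m,\infty)^n$. In this subsection the samples are not sorted by depth. Consider two requirements.

- **(R1)** If $d_i=d_j=m$ and $x_i<x_j$, then sample $i$ is ranked below sample $j$.
- **(R2)** The ranking is uniform whenever the $\lambda_i$ are i.i.d. and the counts are independent $\mathrm{Poisson}(D_i\lambda_i)$ given the abundances. Here $D_i=\eta_i(\lambda_i)$ for arbitrary measurable functions $\eta_i\ge m$.

Requirement (R2) is equivalent to asking that every rank test keep its level.

**Theorem 3.** *Rarefying to depth $m$ and ranking with random tie-breaking is the only rule that satisfies (R1) and (R2).*

### 3.2. Stochastically ordered alternatives

Even at fixed depths, a uniform improvement cannot extend to all stochastically ordered alternatives. This is already visible when one group has a single member.

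**Proposition 1.** *Fix the depths, a sample $i$ and a rank $r$. Let $Q'$ be a ranking that is uniform under $H_0$ for every common distribution. Suppose that $\mathrm P(Q'_i\ge r)\ge \mathrm P(Q_i^0\ge r)$ whenever the law of $\lambda_i$ is stochastically larger than the common law of the other abundances. Then the two probabilities are equal for every pair of laws.*

## 4. Pitman's asymptotic relative efficiency for two-group comparison

### 4.1. Exact tests with depth-specific scores

The counts $Y^*$ contain as many zeros as $Y$. Working directly with the $R_i$ allows the scores, and in particular the truncation point, to vary with depth.

Let the depth-label pairs be i.i.d. copies of $(D,G)\in[m,\bar d]\times\{0,1\}$, where $\bar d<\infty$ and $\gamma=\mathrm P(G=1)\in(0,1)$. Model (1) holds conditionally on this design. Write $D$ as a nonincreasing function of a uniform variable $V$, and index the samples by increasing $V$. Define

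$$
\gamma_t=\mathrm P(G=1\mid D\ge t),\qquad \Gamma(v)=\mathrm P(G=1\mid V\le v),\qquad \omega=\{G-\Gamma(V)\}^2.
$$

Values of $t$ with $\mathrm P(D\ge t)=0$ are ignored.

Let $F^s$, for $s$ near zero, be abundance distributions with $F^0=F$. Assume that the law of $N(\bar d)$ is differentiable in quadratic mean at $s=0$, with score $M$. We consider the local alternatives

$$
\lambda_i\sim F^{\tau(g_i-\gamma)/\sqrt n},\qquad \tau>0. \tag{5}
$$

Condition (3) is not required.

The score at depth $t$ is $M_t=\mathrm E[M\mid N(t)]$. Put $I(t)=\mathrm EM_t^2$, and assume $I(m)>0$. Let $h(t,u)$ be the value of $M_t$ at the $u$-quantile of $N(t)$. For functions of $(t,u)$, write $\langle a,h\rangle_t=\int_0^1a(t,u)h(t,u)\,du$, with norm $\|\cdot\|_t$.

Take a score function $a$ with $\int_0^1a(t,u)\,du=0$ and $\mathrm E\|a\|_D^2<\infty$. With $\bar g_i=(g_1+\dots+g_i)/i$, define

$$
S_n(a)=\frac1{\sqrt n}\sum_{i=2}^n c_i\,a_i(R_i),\qquad c_i=g_i-\bar g_{i-1},\qquad a_i(r)=i\int_{(r-1)/i}^{r/i}a(d_i,u)\,du.
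$$

We reject for large $S_n(a)$, taking the critical value from independent uniform $R_i$ and randomizing at the boundary. By Theorem 1, this test has exact size $\alpha$, even if $a$ is chosen using $Y_{(\cdot)}$. Put

$$
J=\mathrm E[\omega I(D)],\qquad J^*=\min_b\mathrm E[(G-b)^2I(D)],\qquad z_\alpha=\Phi^{-1}(1-\alpha).
$$

**Theorem 4.** *Under these assumptions and the alternatives (5), the following hold.*

*(a) If $\mathrm E[\omega\|a\|_D^2]>0$, the test based on $S_n(a)$ has limiting power*

$$
\Phi\left(\tau\,\frac{\mathrm E[\omega\langle a,h\rangle_D]}{\{\mathrm E[\omega\|a\|_D^2]\}^{1/2}}-z_\alpha\right).
$$

*For $a=h$, this equals $\Phi(\tau\sqrt J-z_\alpha)$.*

*(b) Consider tests based on the design and the paths $N_i(t)$, $t\le d_i$. Suppose they have level $\alpha$ whenever the $N_i$ are i.i.d. counting processes independent of the design, whether mixed Poisson or not. Then their upper limiting power is at most $\Phi(\tau\sqrt J-z_\alpha)$.*

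*(c) Tests required to have level $\alpha$ only when both groups follow the same $F^s$ have upper limiting power at most $\Phi(\tau\sqrt{J^*}-z_\alpha)$. If $0\le\gamma_-\le\gamma_t\le\gamma_+\le1$ for all $t$, then*

$$
1\ \ge\ \frac J{J^*}\ \ge\ \left\{\sqrt{\gamma_-\gamma_+}+\sqrt{(1-\gamma_-)(1-\gamma_+)}\right\}^2. \tag{6}
$$

*In (b) and (c), uniform asymptotic level $\alpha$ suffices.*

Part (b) covers all permutation tests after a single rarefying, with or without discarding samples, and their versions stratified by depth. Part (c) compares the exact test with a statistician who knows the correct parametric family. The efficiency (6) is 1 if depth is independent of group, and at least $3/4$ if $1/4\le\gamma_t\le3/4$. It is at least $1/2$ if $\gamma=1/2$ and the two depth distributions are stochastically ordered, even when they do not overlap.

### 4.2. Fold changes with an unknown abundance distribution

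Let $F^s$ be the law of $e^s\lambda$, where $\lambda\sim F$ may have a mass at zero. If $p_t$ is the probability mass function of $N(t)$, the formula of Robbins (1956) gives the score at count $x$ as

$$
x-t\,\mathrm E[\lambda\mid N(t)=x]=x-(x+1)\frac{p_t(x+1)}{p_t(x)}. \tag{7}
$$

Since $F$ can be estimated from $Y_{(\cdot)}$, these scores can be estimated without affecting the size.

**Theorem 5.** *There is one sequence of tests, not depending on $F$, with exact size $\alpha$ for every $n$, every design and every null distribution in (1). Under the design assumptions of Section 4.1, its limiting power against the fold changes (5) is $\Phi(\tau\sqrt J-z_\alpha)$ for every $F$ with finite positive mean.*

For comparison, rarefy to depth $t$ and discard the shallower samples. The proof of Theorem 4(c) then bounds the power, with $J^*$ replaced by $\mathrm P(D\ge t)\gamma_t(1-\gamma_t)I(t)$.

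Take $F=\delta_\lambda$, so that $I(t)=t\lambda$, and let depth be independent of group. The efficiency of rarefying relative to the test of Theorem 5 is at most $t\,\mathrm P(D\ge t)/\mathrm ED$. If $\mathrm P(D\ge t)=m/t$ on $[m,\bar d]$, this is at most $1/\{1+\log(\bar d/m)\}$ at every threshold. The loss from rarefying is therefore unbounded.

### 4.3. Asymptotic relative efficiency for the truncated Wilcoxon test

We can also quantify the gain from re-ranking while keeping the statistic (2). Give a rarefied count $x\ge1$ the score $\mathrm P(0<Y<x)+\mathrm P(Y=x)/2$, and give zero the score 0. Let $a(u)$ be this score at the $u$-quantile of $Y$, centered.

**Corollary 1.** *Under the assumptions of Section 4.1, the permutation tests based on $T$ satisfy*

$$
\mathrm{ARE}\{T(Y^*),T(Y)\}=\left\{\frac{\mathrm E[\omega\langle a,h\rangle_D]}{\gamma(1-\gamma)\langle a,h\rangle_m}\right\}^2,
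$$

*provided the numerator and denominator inside the braces are positive.*

Consider fold changes of an exponential abundance with mean $\mu$. Then $\mathrm P(N(t)\ge x)=q_t^x$, where $q_t=t\mu/(1+t\mu)$. The function $A_t(v)=\int_{1-v}^1h(t,u)\,du$ linearly interpolates the values $A_t(q_t^x)=xq_t^x(1-q_t)$. It tends uniformly to $-v\log v$ as $t\to\infty$.

We have $\langle a,h\rangle_t=\sum_{x\ge1}\Delta_xA_t(q_m^x)$, where the $\Delta_x$ are the score increments. Hence, as the depths grow with $m$ fixed, the ARE tends to

$$
\left(\frac{\log q_m}{1-q_m}\right)^2.
$$

This is about 2.46 when 62.5% of the rarefied counts are zero, and 6.55 when 90% are zero.

## 5. Discussion

Whether rarefying is needed depends on how the depths arise. Confounding between depth and group does not require it: the same null distribution is available with at least as much power for monotone tests under (3). Arbitrary dependence of depth on abundance does require it, in the sense of Theorem 3.

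The proofs of Theorem 1 and inequality (4) use only nested subsampling, sufficiency of the count, and its monotone likelihood ratio. Theorem 3 also uses completeness. These three results therefore hold for binomial counts with hypergeometric subsampling as well.

The proposed methods have several limitations. First, like rarefying, they are randomized. Second, they act on one taxon at a time. They give exact marginal $p$-values, but do not justify community-level tests on a re-ranked table. Third, in a two-group study, re-ranking gains nothing if one group lies entirely at depth $m$. Fourth, under confounding, the best efficiency within model (1) is only located between $J$ and $J^*$; tests that average over repeated subsamples fall outside Theorem 4(b). Finally, the estimator behind Theorem 5 may converge slowly, and we report no numerical study. Scores fixed in advance or estimated from separate samples also preserve exactness.

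---

# Supplementary Materials

## A. Basic properties

Properties 1–3 are in van der Vaart (1998, Section 25.5, Example 25.16, Theorem 7.2 and Example 6.7). We abbreviate "differentiable in quadratic mean" to DQM.

**Property 1.** If a family is DQM with score $A$, the induced family of laws of a statistic is DQM. Its score is the conditional expectation of $A$ given the statistic.

**Property 2.** Every centered square-integrable function is the score of some DQM family through the given law.

**Property 3.** For $n$ i.i.d. observations from a DQM family with score $A$, the log likelihood ratio of $\tau/\sqrt n$ to 0 is

$$
\tau n^{-1/2}\sum_iA_i-\tau^2\mathrm EA^2/2+o_P(1).
$$

The two sequences of laws are mutually contiguous. If a statistic is jointly asymptotically normal with this ratio, its limiting mean under the alternative is shifted by the limiting covariance.

Consequently, take two such families through the same law, with scores $A$ and $A'$. By the Neyman–Pearson lemma, tests of asymptotic level $\alpha$ along one have upper limiting power along the other at most $\Phi(\tau\{\mathrm E(A-A')^2\}^{1/2}-z_\alpha)$.

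**Property 4** (Hall and Heyde, 1980, Corollary 3.1). Suppose a martingale difference array satisfies the Lindeberg condition and its summed conditional variances converge in probability to a constant. Then its sums are asymptotically centered normal with that variance. The vector version follows by taking linear combinations.

**Property 5.** For numbers $x_i$ with running means $\bar x_i$, induction on $n$ gives

$$
\sum_{i=1}^n(g_i-\bar g_n)x_i=\sum_{i=2}^nc_i(x_i-\bar x_i).
$$

Throughout, we continue each $N_i$ beyond $d_i$ as a Poisson process of rate $\lambda_i$. The continuation is used only in proofs.

## B. Proof of Theorem 1

Under $H_0$, the marked paths $Z_i$ are i.i.d. Let $\mathcal G_i$ be generated by the unordered set $\{Z_1,\dots,Z_i\}$ and the individual paths $Z_{i+1},\dots,Z_n$.

Given $\mathcal G_i$, the path $Z_i$ is uniform on that set. The $i$ values at depth $d_i$ are almost surely distinct, so $R_i$ is conditionally uniform. The variables $R_{i+1},\dots,R_n$ and $Y_{(\cdot)}$ are symmetric in the first $i$ paths, and hence are $\mathcal G_i$-measurable. This proves the independence.

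Insertion is a bijection from $\prod_i\{1,\dots,i\}$ to the permutations. Thus $Q$ is uniform and independent of $Y_{(\cdot)}$. The same holds for $Q^0$ by exchangeability. Since $Y_i=Y_{(Q_i^0)}$, the result follows. ∎

## C. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** For binary words, $\preceq$ is generated by replacing an adjacent pair $10$ by $01$. If both counts are zero, this does not change $T$. If both are positive, the first term of (2) does not decrease and the second is unchanged.

In the remaining case, a positive count moves from group 0 to group 1 in exchange for a zero. Let $k$ be the total number of positive counts. The first term falls by at most $k-1$. Regard the second term as a continuous function of $n_1p_1$, with $k$ fixed. Its derivative is almost everywhere at least $n\max(p_0,p_1)\ge k$. It therefore rises by at least $k$.

Thus $T$ is nondecreasing. Its permutation critical value depends only on the ordered counts, so the test is monotone. ∎

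**Lemma A.** *Let $x_1\le\dots\le x_i$. Suppose that mass functions $p_k$ satisfy*

$$
p_k(x)p_l(x')\ge p_k(x')p_l(x)\qquad(k<l,\ x<x'). \tag{8}
$$

*Let $w$ be a random rearrangement of $i$ given labels, with probability proportional to $\prod_jp_{w_j}(x_j)$. For every permutation $\sigma$ and every $\preceq$-nondecreasing $\psi$,*

$$
\mathrm E\,\psi(w_{\sigma(1)},\dots,w_{\sigma(i)})\le \mathrm E\,\psi(w_1,\dots,w_i).
$$

*Proof.* Suppose $b=\sigma(j)>\sigma(j+1)=a$, and interchange these two entries of $\sigma$. Pair each word $w$ having $w_a=k<l=w_b$ with the word $w'$ in which these labels are exchanged. The pair contributes

$$
\{\mathrm P(w)-\mathrm P(w')\}\{\psi(\dots,k,l,\dots)-\psi(\dots,l,k,\dots)\} \tag{9}
$$

to the change in expectation. Both factors are nonnegative. Words with $w_a=w_b$ contribute zero. Finitely many such interchanges turn $\sigma$ into the identity. ∎

**Proof of Theorem 2.** We first verify (8) for the count distributions at any depth $t$. Put $\kappa_x(\lambda)=e^{-t\lambda}(t\lambda)^x/x!$, and let $\nu$ be the common measure in (3). By the composition formula (Karlin, 1968), the difference between the two sides of (8) is

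$$
\iint_{\lambda<\lambda'}\{f_k(\lambda)f_l(\lambda')-f_k(\lambda')f_l(\lambda)\}\{\kappa_x(\lambda)\kappa_{x'}(\lambda')-\kappa_{x'}(\lambda)\kappa_x(\lambda')\}\,d\nu\,d\nu.
$$

Both factors are nonnegative, and the second is positive when $\lambda>0$. Thus (8) holds. It is strict for two groups under condition 2.

Set $d_{n+1}=m$. For $1\le i\le n$, form a list by sorting samples $1,\dots,i$ according to $Z_j(d_i)$ and then inserting the remaining samples at positions $R_{i+1},\dots,R_n$. Call its word $W^{(i)}$, and set $W^{(n+1)}=W^0$. Then $W^{(1)}=W$, so it suffices to prove

$$
\mathrm E\,\phi(W^{(i)};Y_{(\cdot)})\ge \mathrm E\,\phi(W^{(i+1)};Y_{(\cdot)}). \tag{10}
$$

Let $\mathcal H_i$ be generated by the unordered set of the first $i$ marked paths restricted to $[0,d_i]$, together with all the later paths. Both $Y_{(\cdot)}$ and $R_{i+1},\dots,R_n$ are $\mathcal H_i$-measurable.

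For a word $w$ on the first $i$ labels, insert $g_{i+1},\dots,g_n$ at positions $R_{i+1},\dots,R_n$, and apply $\phi(\cdot;Y_{(\cdot)})$. This defines an $\mathcal H_i$-measurable function $\psi(w)$. Inserting the same letter at the same position preserves $\preceq$, because each new tail count is an old tail count plus a constant common to both words. Hence $\psi$ is nondecreasing.

The left side of (10) is the expectation of $\psi$ at the first $i$ labels sorted by $Z_j(d_i)$. By the definition of $R_{i+1}$, or of $W^0$ when $i=n$, the right side is the expectation of the same $\psi$ at these labels sorted by $Z_j(d_{i+1})$. The permutation $\sigma$ between these two orders is $\mathcal H_i$-measurable.

Given $N_j(d_i)$, the read positions in $[0,d_i]$ and the mark have a law that does not depend on the group. Let $x_1\le\dots\le x_i$ be the ordered counts at depth $d_i$. Given $\mathcal H_i$, the word sorted at that depth therefore has probability proportional to $\prod_jp_{w_j}(x_j)$. Lemma A gives (10), and hence (4).

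For strictness, let $i$ be the number of samples deeper than $m$, so that $d_i>d_{i+1}=m$. By condition 3, there are ordered counts $y$ and words $w\preceq w'$, differing by one adjacent interchange, with $\phi(w;y)<\phi(w';y)$. By condition 1, we can choose a list with word $w$ in which those two positions hold samples $a,b\le i$.

Consider the following event. At depth $m$, the ordered counts are $y$ and the ranking is this list. At depth $d_i$, the first $i$ counts are distinct and have the same order, except that $a$ and $b$ are interchanged. This event has positive probability because $\theta_0,\theta_1>0$. On it, $\sigma$ is a single adjacent interchange, and one term (9) has both factors positive. Thus (10) is strict. ∎

## D. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Rarefying satisfies (R1). It satisfies (R2) because, given $\lambda_i$, the rarefied count is $\mathrm{Poisson}(m\lambda_i)$ whatever $D_i$ is.

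Take another rule satisfying both requirements, and fix a ranking $\sigma$. Let $\Delta(x,d)$ be the difference between the probabilities that the two rules assign to $\sigma$. We prove that $\Delta=0$ by induction on the size of $S=\{i:d_i>m\}$. The argument includes the case $S=\varnothing$.

Fix $d$ and numbers $a_i\ge0$ for $i\in S$. Let $D_i=d_i$ if $i\in S$ and $\lambda_i=a_i$, and let $D_i=m$ otherwise. By induction, $\Delta(\cdot,D)=0$ unless $D=d$. For i.i.d. abundances with law $F$, (R2) therefore gives

$$
\prod_{i\in S}F(\{a_i\})\ \mathrm E[\Delta(X,d)\mid\lambda_i=a_i,\ i\in S]=0.
$$

The last expectation vanishes if $F$ has atoms at all the $a_i$. By adding atoms of vanishing mass, it vanishes for every $F$. Since the $a_i$ are arbitrary, completeness of the product Poisson family gives

$$
\mathrm E_F\,\Delta((x_S,X_{S^c}),d)=0\qquad\text{for every }x_S\text{ and }F.
$$

If $S^c$ is empty, we are done. Otherwise, put $k=|S^c|$ and $F=\sum_{j=1}^kt_j\delta_{b_j}$. The expectation is a homogeneous polynomial in $t$ that vanishes on the simplex, so its coefficient of $t_1\cdots t_k$ is zero. Thus the symmetrization of $\Delta$ over the coordinates in $S^c$ has mean zero under independent $\mathrm{Poisson}(mb_j)$ counts, for all $b$. By completeness, this symmetrization is identically zero.

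It follows that $\Delta$ sums to zero over the distinct rearrangements of any $x_{S^c}$. Exactly one of them is nondecreasing in the order $\sigma$. By (R1), both rules give $\sigma$ probability zero at all the others. Hence $\Delta$ also vanishes at the remaining one. ∎

**Proof of Proposition 1.** Let $\Delta_F(b)$ be the difference between the two probabilities when $\lambda_i=b$ and the other abundances have law $F$. Uniformity under $H_0$ gives $\int\Delta_F\,dF=0$.

First let $F$ have finite support, with an atom at $a$. Moving that atom to $b>a$ produces a stochastically larger law, so $\Delta_F(b)\ge\Delta_F(a)$. As $b\to\infty$, we have $\mathrm P(Q_i^0\ge r)\to1$, and hence $\limsup\Delta_F(b)\le0$. Thus $\Delta_F\le0$ at every atom. Since its mean is zero, it vanishes at every atom.

For arbitrary $F$ and $b$, approximate $F$ weakly by finitely supported laws with an atom at $b$. The count distributions converge in total variation, so $\Delta_F(b)=0$. Integrating over $b$ finishes the proof. ∎

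## E. Proof of Theorem 4

**Preliminaries.** By sufficiency of the count, a mixed Poisson process is Markov. Thus $M_t$ is a martingale in the filtration of the path, and $I$ is nondecreasing.

Given $N(\bar d)=k$, the count $N(t)$ is $\mathrm{Binomial}(k,t/\bar d)$. Bayes' formula and dominated convergence then show that $M_t$ is continuous in probability. Its squares are uniformly integrable, so $I$ is continuous. Let $dI$ be its Stieltjes measure on $[m,\bar d]$, with an atom $I(m)$ added at $m$.

The function $v\Gamma(v)\{1-\Gamma(v)\}$ is absolutely continuous, vanishes at zero, and has derivative $\mathrm E[\omega\mid V=v]$. Also, $\{D\ge t\}=\{V\le \mathrm P(D\ge t)\}$ almost surely. Therefore

$$
\mathrm E\omega=\gamma(1-\gamma),\qquad J=\int \mathrm P(D\ge t)\,\gamma_t(1-\gamma_t)\,dI(t). \tag{11}
$$

By the Glivenko–Cantelli theorem, $\bar g_{i-1}-\Gamma(V_i)\to0$ uniformly over $V_i\ge\varepsilon$, for each $\varepsilon>0$. Since $|c_i|\le1$, each bounded measurable $f$ satisfies

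$$
n^{-1}\sum_ic_i^2f(d_i)\longrightarrow \mathrm E[\omega f(D)]\quad\text{almost surely}. \tag{12}
$$

**Part (a).** Work under the null distribution $F$, conditionally on the design. Theorem 1 and Jensen's inequality give

$$
\mathrm E[S_n(a)^2\mid\text{design}]\le n^{-1}\sum_i\|a\|_{d_i}^2. \tag{13}
$$

Let $M^{(i)}$ be the score of path $i$ on $[0,\bar d]$, and let $\bar M_i$ be the running mean of these scores. By Property 5,

$$
\Lambda_n:=n^{-1/2}\sum_i(g_i-\bar g_n)M^{(i)}=n^{-1/2}\sum_{i\ge2}c_i(M^{(i)}-\bar M_i).
$$

First suppose that $a$ is bounded and is Lipschitz in $u$, uniformly in $t$. The vectors $(a_i(R_i),M^{(i)}-\bar M_i)$, taken in decreasing order of $i$, are martingale differences for $\mathcal G_n\subset\dots\subset\mathcal G_1$. Given $\mathcal G_i$, the covariance matrix of the $i$th vector is the empirical covariance of $(a_i(r_j),M^{(j)})$, $j\le i$. Here $r_j$ is the rank of $Z_j(d_i)$ among the first $i$ values.

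Let $U_j$ be the probability integral transform of $Z_j(d_i)$. The error $\max_j|a_i(r_j)-a(d_i,U_j)|$ is at most a constant times the sum of $1/i$ and the Kolmogorov distance for $i$ uniform variables. Moreover, $\mathrm E[a(d_i,U_j)M^{(j)}]=\langle a,h\rangle_{d_i}$. Hence the conditional covariance differs from

$$
\begin{pmatrix}\|a\|_{d_i}^2&\langle a,h\rangle_{d_i}\\ \langle a,h\rangle_{d_i}&I(\bar d)\end{pmatrix}
$$

by a term that tends to zero in $L^1$ as $i\to\infty$, uniformly in $d_i$.

The squared martingale differences are uniformly integrable, which gives the Lindeberg condition. By (12) and Property 4, $(S_n(a),\Lambda_n)$ is asymptotically centered normal. The first variance is $\mathrm E[\omega\|a\|_D^2]$, and the covariance is $\mathrm E[\omega\langle a,h\rangle_D]$.

Polynomials in $(t,u)$, centered in $u$, are dense among the permitted scores. Thus (13) extends the convergence to all of them. This also gives convergence of the conditional critical values.

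Under (5), the log likelihood ratio of the complete paths is $\tau\Lambda_n-\tau^2\gamma(1-\gamma)I(\bar d)/2+o_P(1)$. Property 3 now gives the stated power. Finally, $\|h\|_t^2=I(t)$.

**Part (b).** Take $m=t_0<\dots<t_L=\bar d$. Let $b(t)$ equal $b_0$ at $m$ and $b_l$ on $(t_{l-1},t_l]$. By Property 2, there is a family of path laws with score

$$
A=(b_0-\gamma)M_m+\sum_{l=1}^L(b_l-\gamma)(M_{t_l}-M_{t_{l-1}}).
$$

Assigning this family to both groups gives a sequence of permitted null distributions.

One observation consists of $(V,G)$ and the path up to $D$. By Property 1, its score along this null family is the conditional expectation of $A$. Along (5), its score is $(G-\gamma)M_D$. The martingale $M_t$ has orthogonal increments and is independent of the design under $F$. By (11), the mean squared difference of the two scores is therefore

$$
\int \mathrm E[(G-b(t))^2;\,D\ge t]\,dI(t)=J+\int \mathrm P(D\ge t)\{b(t)-\gamma_t\}^2\,dI(t). \tag{14}
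$$

Step functions make the last integral arbitrarily small. Property 3 proves (b).

**Part (c).** If $b$ is constant, the null family can be taken to be $F^{s(b-\gamma)}$. The left side of (14) is then $\mathrm E[(G-b)^2I(D)]$. This proves the power bound and shows that $J\le J^*$.

Let $B$ be the expression in braces in (6). There is nothing more to prove if $B=0$. Otherwise, choose $b=\sqrt{\gamma_-\gamma_+}/B$. Then

$$
\gamma_t(1-b)^2+(1-\gamma_t)b^2=\frac{\gamma_t(1-\gamma_t)+(\gamma_t-\gamma_-)(\gamma_t-\gamma_+)}{B^2}\le\frac{\gamma_t(1-\gamma_t)}{B^2}.
$$

Integrating against $\mathrm P(D\ge t)\,dI(t)$ gives $J^*\le J/B^2$. ∎

For data rarefied at threshold $t$, the difference of scores is $(G-b)M_t\mathbf 1\{D\ge t\}$. Taking $b=\gamma_t$ gives the bound used in Section 4.2.

## F. Proof of Theorem 5

Write $\mu(H)$ for the mean of a distribution $H$. Consider the pair $(\lambda,N)$, with $\lambda\sim F$ and $N\mid\lambda\sim\mathrm{Poisson}(e^s\bar d\lambda)$. Its root density is continuously differentiable in $s$, and its information $e^s\bar d\mu(F)$ is finite and continuous. These conditions imply DQM (van der Vaart, 1998, Lemma 7.6). Property 1 gives the score (7). This score is negative at $x=0$, so $I(m)>0$.

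Enumerate the finitely supported distributions with positive rational atoms and rational weights. Let $\hat F$ be the first one that minimizes, to within $1/n$, the criterion

$$
\sum_x|p_m^H(x)-\hat p(x)|+|m\mu(H)-\bar Y|.
$$

Here $p_t^H$ is the count distribution at depth $t$ under $H$, and $\hat p$ is the empirical mass function of the $Y_i$. Let $\hat h$ be the score function computed from $\hat F$, and use $S_n(\hat h)$. Since $\hat F$ depends only on $Y_{(\cdot)}$, Theorem 1 gives exact size.

Suppose that $0<\mu(F)<\infty$, and work under the null. The infimum of the criterion is at most its value at $F$, which tends to zero almost surely. Thus $p_m^{\hat F}\to p_m^F$ and $\mu(\hat F)\to\mu(F)$. The sequence $\hat F$ is tight, and $p_m^F$ determines the Laplace transform of $F$ on $[0,m]$. Hence $\hat F\to F$ weakly.

For fixed $t$, all $p_t^F(x)$ are positive, so (7) gives $\hat h(t,u)\to h(t,u)$ for almost every $u$. By Jensen's inequality, the contribution of count $x$ to $\|\hat h\|_t^2$ is at most

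$$
\int(x-t\lambda)^2e^{-t\lambda}\frac{(t\lambda)^x}{x!}\,d\hat F(\lambda).
$$

These bounds converge for each $x$. Their sums $t\mu(\hat F)$ converge to the sum of their limits. Generalized dominated convergence gives $\|\hat h\|_t\to\|h\|_t$, and hence $\|\hat h-h\|_t\to0$. The norms are bounded uniformly in $t$, so $\mathrm E_D\|\hat h-h\|_D^2\to0$.

Under the null, $\hat F$ is independent of the design. By Markov's inequality given $\hat F$, we obtain $n^{-1}\sum_i\|\hat h-h\|_{d_i}^2\to0$ in probability. Now apply (13), conditioning also on $Y_{(\cdot)}$. It shows that $S_n(\hat h)-S_n(h)\to0$ in probability, and that the two critical values have the same limit. Contiguity transfers both statements to (5). Theorem 4(a) completes the proof. ∎

## G. Proof of Corollary 1

Work under the null. In (2), replace $\max(p_0,p_1)$ by the pooled non-zero proportion. The error is at most $n_0n_1(p_1-p_0)^2$, whose permutation mean is $O(n)$.

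Let $b_n(r)=0$ if $Y_{(r)}=0$. Otherwise, let $nb_n(r)+1/2$ be the midrank of $Y_{(r)}$ among the positive counts. Expressing the sum of signs through midranks gives

$$
\frac{T(Y^*)}{2n^{3/2}}=n^{-1/2}\sum_i(g_i-\bar g_n)b_n(Q_i)+o_P(1). \tag{15}
$$

After centering, $b_n(\lceil nu\rceil)$ converges to $a(u)$ in $L^2$. We claim that (15) equals $S_n(a)+o_P(1)$.

For any scores $b$, the permutation variance of $n^{-1/2}\sum_i(g_i-\bar g_n)b(Q_i)$ is at most $n^{-1}\sum_rb(r)^2$. Together with (13), this reduces the claim to $b_n(r)=a(r/n)$ with $a$ centered and Lipschitz.

Put $e_i=a(Q_i/n)-a_i(R_i)$. The ranks $R_{i+1},\dots,R_n$ determine the set $\{Q_1,\dots,Q_i\}$, and $Q_i$ is conditionally uniform on it. By Property 5, the difference to be bounded is

$$
n^{-1/2}\sum_{i\ge2}c_i\{e_i-\mathrm E[e_i\mid R_{i+1},\dots,R_n]\}.
$$

Its terms are orthogonal. By Theorem 1, $(Q,R)$ has the law of the ranks and sequential ranks of i.i.d. uniform variables $U_i$. Both $Q_i/n$ and $R_i/i$ are within $O(i^{-1/2})$ of $U_i$ in $L^2$. Hence $\mathrm Ee_i^2=O(1/i)$, and the difference has variance $O(n^{-1}\log n)$.

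These bounds hold conditionally on the design and $Y_{(\cdot)}$, so they also control the permutation critical values. By contiguity, Theorem 4(a) gives the limiting power of $T(Y^*)$. Setting all depths equal to $m$ gives that of $T(Y)$. By (11), both limiting variances equal $\gamma(1-\gamma)\int_0^1a(u)^2\,du$. The squared ratio of the two mean shifts is the stated ARE. ∎
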